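# SPECTRAL FACTORIZATION WITH A SHORT GAP: STABLE UNICITY AND POLYNOMIAL-TIME ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal of length $n+1$ can have $2^n$ spectral factors. We show that a run of zero samples, covering any fixed fraction of the signal, allows them to be searched in polynomial time. Given the exact autocorrelation of *any* signal that vanishes on prescribed intervals, a deterministic algorithm finds a complex spectral factor of relative norm at most $\varepsilon$ on those intervals, less a margin of $\gamma n$ samples at each end. It runs in time $(n/\varepsilon)^{O(\gamma^{-3})}$.

We then prove a recovery theorem. Suppose that the signal has a gap of length at least $\gamma n$, at least twice its own length away from both ends, and that the other samples carry a complex Gaussian perturbation of inverse-polynomial size. With high probability, the signal is recovered in polynomial time, up to a phase and a conjugate reversal. The gap need not be known, and sufficiently small inverse-polynomial errors in the data are amplified only polynomially.

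***Index Terms***— Phase retrieval, spectral factorization, disconnected support, dynamic programming, smoothed analysis

## 1. INTRODUCTION

Let $x_0,\dots,x_n$ be a complex sequence with $x_0x_n\ne0$. Spectral factorization, or one-dimensional phase retrieval, asks for this sequence given its autocorrelation $a_t=\sum_kx_{k+t}\bar x_k$. Write
$$X(z)=\sum_tx_tz^t,\qquad X^\dagger(z)=z^n\,\overline{X(1/\bar z)}.$$
Knowing $a$ amounts to knowing $XX^\dagger$, whose roots come in pairs $u,1/\bar u$. Each of the $2^n$ ways to take one root from every pair yields a signal with the same autocorrelation.

Lu and Vetterli [1] asked whether zero samples single out the right choice, and whether that choice can be computed. They observed that one misassigned root can destroy sparsity. Their algorithm relies on zeros in the autocorrelation, and its convergence was left open. Jaganathan, Oymak and Hassibi [2] proved generic unicity for nonuniform supports. They also gave an efficient algorithm for random supports of size $O(n^{1/2-\epsilon})$, with noise guarantees up to size $O(n^{1/4-\epsilon})$.

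The oldest version of the question concerns a single run of zeros, or *gap*. Greenaway [3] proposed that a gap should remove the ambiguity. Crimmins and Fienup gave counterexamples [4], and then proved almost-always unicity under a separation condition [5]. For two pieces, that condition makes the gap longer than either piece, so that their cross-correlation can be read from the data. Reconstruction methods for well-separated pieces appear in [6], and indicator functions of unions of intervals are treated in [7].

For a short gap, the correlations of the pieces overlap, and we know of no earlier efficient algorithm with a guarantee. There is also reason to expect hardness: prescribing just the first sample leads to the NP-complete product partition problem [8].

This paper shows that separation is unnecessary. Our contributions are as follows.

1. *A worst-case algorithm.* For fixed $\gamma$, Theorem 2 finds in polynomial time a spectral factor that is small on a prescribed set, whenever some factor nearly vanishes on the $\gamma n$-neighborhood of that set. No genericity is assumed.

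2. *Stable recovery.* Consider a complex Gaussian perturbation of any signal with a gap of length at least $\gamma n$, placed as in Definition 1. Theorem 1 shows that, with high probability, no nontrivial factor comes close to having such a gap of the same or greater length. Theorem 3 recovers the signal from noisy data in polynomial time.

The main idea is that a gap in time is a *local* constraint in frequency. At each frequency that carries energy, it involves only $O(\log(n/\varepsilon))$ nearby roots and a coarse estimate of the group delay due to all the others.

We borrow the tree summation of Barnes and Hut [9], dynamic programming over a dissection in the style of Arora [10], the cross-relation of blind channel identification [11], and the smoothed model of Spielman and Teng [12]. The propagation step in Section 2 is in the spirit of Beurling's gap theorem [13].

## 2. ON THE STABLE UNICITY OF FACTORS WITH A GAP

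### 2.1. Preliminaries

Let $\mathbb T$ be the unit circle and $\langle z\rangle=\max(1,|z|)$. For a Laurent series, $\|\cdot\|$ is the $\ell^2$ norm of the coefficients, the *spectrum* is the set of exponents present, and $\Pi_S$ keeps the exponents in $S$. Intervals of indices consist of integers.

A *factor* of $X=x_n\prod_u(z-u)$ is a polynomial $Y$ of degree $n$ with $YY^\dagger=XX^\dagger$. Up to a unimodular constant, it has the form
$$Y_{\mathcal Q}=x_n\prod_{u\notin\mathcal Q}(z-u)\prod_{u\in\mathcal Q}(1-\bar uz),\tag{1}$$
where $\mathcal Q$ is the set of *flipped* roots. The *trivial* factors are the unimodular multiples of $X$ and $X^\dagger$.

**Definition 1** *Fix $0<\gamma\le1/5$ and $\nu>0$. An interval $J=[p,q)$ of length $g=q-p$ is admissible if $g\ge\gamma n$ and $J\subset[2g,n-2g]$. A perturbed signal with gap $J$ is $x=x^0+\sigma\xi$, where:*

- *$x^0$ is any vector that vanishes on $J$, with $\|x^0\|\le1$;*
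- *$n^{-\nu}\le\sigma\le1$;*
- *$\xi$ is zero on $J$ and has independent standard complex Gaussian entries elsewhere.*

In this section and in Section 3.2, $n$ is large and $C$ denotes constants that depend only on $\gamma$ and $\nu$. We write $U\lesssim V$ for $U\le n^CV$, and $O^*(t)$ for a quantity of modulus or norm $\lesssim t$.

Split $X=L+R$, with $L=\Pi_{<p}X$ and $R=\Pi_{\ge q}X$.

**Example 1** *Flip one root $u$ with $|u|<1$. Division by $z-u$ gives $y_t=(1-|u|^2)u^{-t-1}R(u)$ for $t\in J$. The whole gap fills in unless $R(u)=0$. However, the fill decays geometrically away from the right edge. A root far from $\mathbb T$ therefore cannot be assigned stably from the middle of the gap.*

What the middle of the gap does determine is the ratio of the two pieces. We measure this by the cross-relation
$$\Delta_c(Y)=X\cdot\Pi_{<c}Y-Y\cdot L .$$

**Condition 1** *Call $X$ regular if $\|x\|\le K$ and the following quantities have modulus at least $1/K$:*

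- *the samples $x_0,x_{p-1},x_q,x_n$;*
- *$X'(u)$, $X^\dagger(u)$ and $u^{-q}R(u)$, at every root $u$ of $X$ with $|u|\le1$;*
- *the same three quantities for $X^\dagger$, with its reflected gap.*

**Lemma 1** *With $K=n^C$, a perturbed signal is regular with probability at least $1-1/(4n)$. This remains true for any noise level in $[\sigma/2,\sigma]$.*

**Proof** The bounds on the samples are immediate. Let $Z(u)$ be one of the three quantities in the second item. Given $x_1,\dots,x_n$, the point $u$ is a root exactly when $x_0=-\sum_{t\ge1}x_tu^t$. This change of variables has Jacobian $|X'(u)|^2$. So the expected number of roots in the disc with $|Z(u)|\le t$ is at most
$$\frac1{\pi\sigma^2}\int_{|u|\le1}\mathbb E\big[|X'(u)|^2\,\mathbb 1\{|Z(u)|\le t\}\big]\,d^2u ,$$
where $x_0$ is substituted in $Z$.

After this substitution, $Z(u)$ is complex Gaussian with variance at least $\sigma^2(1-|u|)^2$. To see this, use the coefficient of $x_1$, $\bar x_n$ or $x_q$, which is $1$, $1-|u|^{2n}$ or $1$, respectively. By Cauchy–Schwarz, the expected number is $O^*(\sqrt t)$. The same argument applies to $X^\dagger$. ∎

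We record the consequences of regularity. Every root $v$ of $XX^\dagger$ satisfies $1\lesssim|v|\lesssim1$ and $|(XX^\dagger)'(v)|\gtrsim\langle v\rangle^{2n}$. Hence these roots are at distance $\gtrsim1$ from one another and, since they come in reflected pairs, from $\mathbb T$.

Any factor $Y$ has $|Y(z)|,|Y'(z)|\lesssim\langle z\rangle^n$. Also $|y_0y_n|=|x_0x_n|$, so $|y_0|,|y_n|\gtrsim1$. Differentiating $YY^\dagger=XX^\dagger$ gives
$$|Y'(v)|\gtrsim\langle v\rangle^n\ \text{ at roots of }Y,\qquad |Y(v)|\gtrsim\langle v\rangle^n\ \text{ at the other roots of }XX^\dagger.\tag{2}$$
At each root $u$ of $X$,
$$|L(u)|=|R(u)|\gtrsim\min(|u|^p,|u|^q).\tag{3}$$
For $\deg W\le n$, Lagrange interpolation at the roots of $Y$ reads
$$W=\frac{w_n}{y_n}Y+\sum_v\frac{W(v)}{Y'(v)}\,\frac{Y}{z-v}.\tag{4}$$
Its coefficients are $O^*(\|W\|)$. If $|W(v)|\le t\langle v\rangle^n$ at every root, the sum is $O^*(t)$. Taking $W=1$ and $W=z^{n-1}$ shows that
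$$|Y(z)|\gtrsim\langle z\rangle^{n-1}\operatorname{dist}(z,\text{roots of }Y).\tag{5}$$
In particular, $|Y|\gtrsim1$ on $\mathbb T$.

Finally, by Rouché's theorem and Cauchy's estimates, the roots are holomorphic in $x$ within distance $n^{-C}$ of a regular signal. In that ball, the first two derivatives of $x\mapsto Y_{\mathcal Q}$ are $O^*(1)$.

### 2.2. A Sufficient Condition for the Cross-Relation

For $J'=[p',q')$, we say that $Y$ is *$t$-aligned* if
$$\|\Delta_{p'}(Y)\|\le t\quad\text{or}\quad\|\Delta_{n+1-q'}(Y^\dagger)\|\le t .$$

**Proposition 1** *For every $D_1$ there is $D$ such that the following holds with $\theta=n^{-D}$. Let $X$ be regular, and let $J'\subset[2g,n-2g]$ have length at least $g/3$. Suppose that $Y=Y_{\mathcal Q}$ satisfies $\|\Pi_{J'}Y\|\le\theta$.*

*Let $\mathcal J$ be the real-linear derivative of $x\mapsto\Pi_{J'}Y_{\mathcal Q}$, restricted to signals that vanish on $J$. If fewer than $m=\lceil g/12\rceil$ singular values of $\mathcal J$ exceed $\theta$, then $Y$ is $n^{-D_1}$-aligned.*

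The proof uses the following compactness theorem [14, Theorem 4.1.9]. A sequence of subharmonic functions $U_j$ on $\mathbb C$, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $U$. Along that subsequence, $\limsup\sup_KU_j\le\sup_KU$ for every compact $K$.

**Proof** *Step 1: two approximate identities.* Choose a unit vector $\lambda$, supported on the $m$ central indices of $J'$, such that $\ell(W)=\sum\lambda_tw_t$ annihilates the left singular vectors whose singular values exceed $\theta$. Then $\|\ell\circ\mathcal J\|\le\theta$.

Write a perturbation of $X$ as $W=c_\infty X+\sum_uc_uX/(z-u)$. By (1), the resulting first-order change of $Y$ is
$$c_\infty Y+\sum_{u\notin\mathcal Q}c_u\frac Y{z-u}+\sum_{u\in\mathcal Q}\bar c_u\frac{zY}{1-\bar uz}.$$
Replacing $W$ by $iW$ separates the linear and antilinear parts. Since $|\ell(Y)|\le\theta$, the two linear functionals
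$$\varphi(W)=\sum_{u\notin\mathcal Q}c_u\,\ell\Big(\frac Y{z-u}\Big),\qquad\tilde\varphi(W)=\sum_{u\in\mathcal Q}c_u\,\overline{\ell\Big(\frac{zY}{1-\bar uz}\Big)}$$
have norm $O^*(\theta)$ on signals that vanish on $J$.

By (4), the polynomials $Y$, $Y/(z-u)$ for $u\notin\mathcal Q$, and $zY/(1-\bar uz)$ for $u\in\mathcal Q$ form a basis in which unit vectors have coefficients $O^*(1)$. As $\|\lambda\|=1$, one of $\varphi,\tilde\varphi$ has norm $\gtrsim1$ on the whole space.

Now $(zY/(1-\bar uz))^\dagger=Y^\dagger/(z-u)$. So replacing $Y$ by $Y^\dagger$, and reflecting $J'$ and $\bar\lambda$, exchanges the two functionals. We may therefore assume that $\|\varphi\|\gtrsim1$. We shall bound $\Delta=\Delta_{p'}(Y)$.

Put $\mu_t=\varphi(z^t)$ for $t\in J$. Then $1\lesssim\|\mu\|\lesssim1$ and
$$\varphi(W)=\sum_{t\in J}\mu_tw_t+O^*(\theta\|W\|).\tag{6}$$
Define
$$\Lambda=\sum_t\lambda_tz^{-t-1},\quad M=\sum_t\mu_tz^{-t-1},\quad E=\Lambda Y-MX,$$
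and let $E_+=\Pi_{\ge0}E$ and $E_-=\Pi_{<0}E$.

At a root $u$ of $Y$, synthetic division gives $\ell(Y/(z-u))=(\Pi_{\ge0}\Lambda Y)(u)$. The same formula holds for $\mu$ and $X$,with $\Pi_{\ge0}MX=MR$. Apply (6) to $W=X/(z-u)$, and use (3):
$$\begin{aligned}E_+(u)=-E_-(u)&=O^*(\theta)&&\text{for }u\notin\mathcal Q,\\ |M(u)|&\lesssim\theta\max(|u|^{-p},|u|^{-q})&&\text{for }u\in\mathcal Q.\end{aligned}$$
The spectra of $M$, $E_+$ and $E_-$ lie in $[-q,-p-1]$, $[0,n-2g-1]$ and $[2g-n-1,-1]$. Hence $z^qME_+$ and $z^{n+p}ME_-$ are polynomials of degree less than $n$, and both are $O^*(\theta\langle u\rangle^n)$ at every root of $X$. By (4), $ME_\pm=O^*(\theta)$.

Let $L_1=\Pi_{<p'}Y$ and $R_1=\Pi_{\ge q'}Y$. Up to terms $O^*(\theta)$,
$$\Delta=L_1R-R_1L,\qquad E_-=\Lambda L_1-ML,\qquad E_+=\Lambda R_1-MR.\tag{7}$$
Thus $\Lambda\Delta=E_-R-E_+L+O^*(\theta)$, and we obtain
$$M\Lambda\Delta=O^*(\theta),\qquad M(\Lambda Y-MX)=O^*(\theta).\tag{8}$$
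Pick $\zeta_0\in\mathbb T$ with $|M(\zeta_0)|\gtrsim1$. For large $D$, the second identity gives $|\Lambda(\zeta_0)|\gtrsim1$.

*Step 2: $\Delta$ is small near $\zeta_0$, and the gaps overlap.* Suppose that the proposition fails. Then there are counterexamples indexed by $j\to\infty$, with $D=j^2$ and with $n$ so large that $k=j\log n=o(n)$. We pass to subsequences freely.

For a Laurent polynomial $S$ and a center $\zeta\in\mathbb T$, define the subharmonic function
$$[S](\omega)=k^{-1}\log|S(\zeta e^{-ik\omega/n})|,\qquad y=\operatorname{Im}\omega .$$
Three facts hold for any choice of centers.

- If $\|S\|\lesssim1$ and $S$ has spectrum in $[\alpha n,\beta n]$, then $[S]\le\max(\alpha y,\beta y)+o(1)$.
- If $S=O^*(\theta)$ has spectrum in $[-Cn,Cn]$, then $[S]\to-\infty$ locally uniformly.
- By (5), $[X]$ and $[Y]$ tend to $y^+=\max(y,0)$ locally in measure, hence in $L^1_{\rm loc}$.

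Take the center $\zeta_0$. Then $[M]$ and $[\Lambda]$ have subharmonic limits that are nonnegative at $0$. By (8), $[\Delta]$ and $[\Lambda Y-MX]$ tend to $-\infty$ locally uniformly. In particular, $[M]$ and $[\Lambda]$ have the same limit $U_0$.

Let $p/n\to\alpha$ and $q/n\to\beta$, and let the center of $J'$, divided by $n$, tend to $c_0$. The spectrum of $\Lambda$ gives
$$U_0+c_0y\le(\beta-\alpha)|y|/24 .$$
If $c_0$ is at distance $d_0>0$ from $[\alpha,\beta]$, the spectrum of $M$ gives $U_0+c_0y\le-d_0|y|$ in one half-plane. The mean value inequality at $0$ then forces $d_0\le(\beta-\alpha)/24$.

It follows that $|J\cap J'|\ge(1/8-o(1))g$. So $J\cap J'$ contains $[c-dn,c+dn]$ for some integer $c$, with $d=\gamma/20$. By (7), every limit $U$ of $[z^{-c}\Delta]$, for any centers, satisfies
$$U\le y^+-d|y|.\tag{9}$$

*Step 3: smallness propagates around the circle.* Call a center *quiet* if $[\Delta]\le-c_1$ on $[-1,1]$, where $c_1>0$ is chosen below. Let $U$ be a limit of $[z^{-c}\Delta]$ along quiet centers.

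By the two-constants theorem, each point of $(-1,1)$ has a fixed neighborhood on which $[z^{-c}\Delta]\le-c_1/2$. On the other hand, $\Delta(u)=-Y(u)L(u)$ at every root of $X$. By (2) and (3), $[z^{-c}\Delta]\ge-|y|-o(1)$ at flipped roots. So a smaller fixed neighborhood contains no flipped root, and $\Delta/X$ is holomorphic there.

Thus $V=U-y^+$ is subharmonic across $(-1,1)$. It is also subharmonic off the real axis, hence in the whole unit disc. Let $H$ be the harmonic extension of $|y|$ from the unit circle. By (9), $V\le-dH$ in the disc and $V\le0$ everywhere.

For small $r$, the Poisson formula gives
$$H(\omega)\ge c'r\log(1/r)\quad\text{if }|\omega|\le1-r/4\text{ and }|\omega\mp1|\le2r,$$
with an absolute constant $c'>0$. Let $s$ be real with $1-r\le|s|\le1+r/4$. A fixed fraction of the circle of radius $r$ about $s$ lies in this region. Averaging $U\le V+r$ over that circle gives
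$$U(s)\le r-c''d\,r\log(1/r)\le-r,$$
once $r$ is small in terms of $d$. For $|s|\le1-r$ we have $U(s)\le-dH(s)$.

Hence $U\le-c_2$ on $[-1-r/4,1+r/4]$, where $c_2>0$ depends on $d$ but not on $c_1$. Choose $c_1=c_2/2$.

By the compactness theorem, for all large $j$, every rotation of a quiet center through the angle $\pm rk/(4n)$ is quiet. Otherwise, a sequence of violating centers would contradict the bound just proved. The center $\zeta_0$ is quiet by Step 2. Therefore $|\Delta|\le e^{-c_1k}=n^{-c_1j}$ on all of $\mathbb T$. For large $j$, this contradicts the choice of the counterexamples. ∎

### 2.3. Unicity for Perturbed Signals

The roots far from $\mathbb T$ are fixed by the edges of the gap, through the following lemma.

**Lemma 2** *Let $X$ be regular. Suppose that $W$ has degree at most $n$, that its coefficients vanish on $[p',q')$, and that $\|\Delta_{p'}(W)\|\le t$. Let $u$ be a root of $X$.*

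- *If $q'\ge q$ and $|u|<1$, then $|W(u)|\lesssim t$.*
- *If $p'\le p$ and $|u|>1$, then $|W(u)|\lesssim t|u|^n$.*

**Proof** As in (7), $\Delta_{p'}(W)$ has spectrum in $[\min(q,q'),\,n+\max(p,p')]$. Its value at $u$ is $-W(u)L(u)$. Now apply (3). ∎

**Theorem 1** *For every $D_1$ there is $D_2$ such that, for large $n$, a perturbed signal has the following properties with probability at least $1-1/n$. It is regular. Moreover, for every factor $Y$ and every interval $J'\subset[2g,n-2g]$ with $\|\Pi_{J'}Y\|\le n^{-D_2}$:*

*(a) if $|J'|\ge g/3$, then $Y$ is $n^{-D_1}$-aligned;*

*(b) if $|J'|\ge g$, then $Y$ is trivial.*

**Proof** We may assume that $D_1$ is large. Take $\theta$ from Proposition 1 for the exponent $D_1+1$. The proposition stays true when $\theta$ decreases, so assume $\theta\le n^{-D_1}$. Put $\delta=\theta n^{-C}$ with $C$ large, and let $n^{-D_2}=\delta^2$.

(a) Write $x=\tilde x+\delta\xi'$, where $\tilde x$ has noise level $\sqrt{\sigma^2-\delta^2}$ and $\xi'$ is an independent copy of $\xi$. Except with probability $1/(2n)+e^{-n}$, both $x$ and $\tilde x$ are regular and $\|\xi'\|\le n$.

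Condition on a regular $\tilde x$, and label the roots by those of $\tilde x$. When $\|\xi'\|\le n$, we have for each $\mathcal Q$ and $J'$
$$\Pi_{J'}Y_{\mathcal Q}(x)=\Pi_{J'}Y_{\mathcal Q}(\tilde x)+\delta\mathcal J\xi'+O^*(\delta^2).\tag{10}$$
The left side can have norm at most $\delta^2$ only if $\|\Pi_{J'}Y_{\mathcal Q}(\tilde x)\|\le\theta$. There are then two cases.

If $Y_{\mathcal Q}(\tilde x)$ is $n^{-D_1-1}$-aligned for $\tilde x$, then $Y_{\mathcal Q}(x)$ is $n^{-D_1}$-aligned for $x$.

Otherwise, Proposition 1 gives $m\ge\gamma n/12$ singular values of $\mathcal J$ above $\theta$. Project (10) on their left singular vectors. The probability that its left side has norm at most $\delta^2$ is at most $(O^*(\delta/\theta))^m\le4^{-n}$. A union bound over the at most $n^22^n$ pairs $(J',\mathcal Q)$ proves (a).

(b) By (a), after possibly passing to $Y^\dagger$, we have $\|\Delta\|\le n^{-D_1}$ for $\Delta=\Delta_{p'}(Y)$. Apply Lemma 2 to $Y-\Pi_{J'}Y$ and compare with (2). If $q'\ge q$, no root inside $\mathbb T$ is flipped. If $p'\le p$, no root outside is flipped. If both inequalities hold, $Y$ is trivial.

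Otherwise, $|J'|\ge g$ implies $q'>q$ or $p'<p$. Put $B=Y/X$, and keep the notation $L_1,R_1$. On $\mathbb T$,
$$L_1-LB=\Delta/X,\qquad RB-R_1=\Delta/X+\Pi_{J'}Y,$$
and both expressions are $O^*(n^{-D_1})$.

If $q'>q$, then $B$ is holomorphic in the closed disc. The coefficient of $z^q$ in $RB-R_1$ is then $x_qy_0/x_0$. If $p'<p$, then $B$ is holomorphic outside the disc, and the coefficient of $z^{p-1}$ in $LB-L_1$ is $x_{p-1}y_n/x_n$. Either coefficient has modulus $\gtrsim1$, a contradiction. ∎

## 3. RECONSTRUCTION ALGORITHMS

### 3.1. Searching the Root Assignments of an Arbitrary Signal

In this subsection the signal is arbitrary, and all constants are absolute. Normalize $a_0=1$. Take one root $u_i$ with $|u_i|\le1$ from each pair. Up to a phase, the factors are
$$X_s=X_{\mathbf 0}\prod_ib_i^{s_i},\qquad s\in\{0,1\}^n,$$
where
$$X_{\mathbf 0}=c\prod_i(1-\bar u_iz),\qquad b_i(z)=\frac{z-u_i}{1-\bar u_iz}.$$
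On $\mathbb T$, the group delay of $b_i$ is
$$\phi_i(z)=\frac{zb_i'(z)}{b_i(z)}=\frac{1-|u_i|^2}{|z-u_i|^2}.$$

**Theorem 2** *Let $0<\gamma,\varepsilon\le1/2$ and $\Gamma\subset[0,n]$, and let $\Gamma^+$ be the set of integers within $\gamma n$ of $\Gamma$. Given the roots of any autocorrelation with $a_0=1$ and $a_n\neq0$, Algorithm 1 stops after $(n/\varepsilon)^{O(\gamma^{-3})}$ operations. Any factor that it returns satisfies $\|\Pi_\Gamma X_s\|\le\varepsilon$. It returns one whenever some factor satisfies $\|\Pi_{\Gamma^+}X_s\|\le\varepsilon/(20n)$.*

We first construct the objects that the algorithm uses. With $C_0$ a large constant, set
$$k=\lceil\log_2(20n/\varepsilon)\rceil,\quad m=\Big\lfloor\frac{\gamma n}{10k}\Big\rfloor,\quad\rho=\frac{16}m,\quad w=k(m+1),\quad T=\Big\lceil\frac{C_0}\gamma\Big\rceil .$$
If $m<T$, then $n=O(k/\gamma^2)$, and exhaustive search meets the time bound. So assume $m\ge T$. Then $k\le n\rho=O(k/\gamma)$, $k\le n/T$ and $2w\le\gamma n$.

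*Windows.* Call the $(n+1)$-th roots of unity *sites*. For a site $\zeta$ and $z\in\mathbb T$, let
$$\kappa_\zeta(z)=\Big|\frac1m\sum_{l<m}(z/\zeta)^l\Big|^{2k}.$$
This window has spectrum in $[-km,km]$ and is at most $1$. It is at most $(8t)^{-2k}$ when $|z-\zeta|=t\rho$.

**Lemma 3** *Let $h$ be unimodular on $\mathbb T$, and holomorphic with $|h|\le e^k$ on $|z-\zeta|\le8\rho$. For every $S\subset\mathbb Z$ and $U\in L^2(\mathbb T)$,*
$$\|\Pi_S(\kappa_\zeta hU)\|\le2\|\Pi_{S+[-w,w]}U\|+2^{-k}\|U\|.$$

**Proof** Let $h_k$ be the Taylor polynomial of $h$ at $\zeta$, of degree $k-1$. For $|z-\zeta|\le\rho$, Cauchy's estimates give $|h-h_k|\le\frac87(e/8)^k\le2^{-k}$. For $|z-\zeta|=t\rho$ with $t\ge1$, they give $|h_k|\le\frac87(et)^k$.

Hence $|\kappa_\zeta h-\kappa_\zeta h_k|\le2^{-k}$ on all of $\mathbb T$. The function $\kappa_\zeta h_k$ is bounded by $2$ there and has spectrum in $[-w,w]$. ∎

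Call $\zeta$ *active* if $\|\kappa_\zeta X_{\mathbf 0}\|>2^{1-k}$. Roots may cluster arbitrarily, but not near an active site.

**Lemma 4** *Let $\zeta$ be active. For $r\ge\rho$, at most $O(nr)$ of the $u_i$ lie within $r$ of $\zeta$. Moreover,*
$$\sum_{|u_i-\zeta|\ge\rho}\phi_i(\zeta)=O(n).$$

**Proof** There is $z_*\in\mathbb T$ within $\rho$ of $\zeta$ with $|X_{\mathbf 0}(z_*)|\ge2^{-k}$. Every factor has the same modulus at $z_*$, and satisfies $|X_s(z)|\le\sqrt{n+1}\,\langle z\rangle^n$. The first claim is Jensen's formula for $X_{\mathbf 1}=c\prod(z-u_i)$ on the disc of radius $6r$ about $z_*$.

For the second claim, use $X_{\mathbf 0}=X_{\mathbf 1}/\prod b_i$ outside $\mathbb T$. On the circle $|z-z_*|=\rho$, this gives
$$\log|X_{\mathbf 0}(z)|\le\log\sqrt{n+1}+n\rho-\sum_i\log^+|b_i(z)|.$$
On at least a third of that circle, $|z|\ge1+\rho/2$. There, for $|u_i-\zeta|\ge\rho$,
$$\log|b_i(z)|\ge\frac{1-|b_i(z)|^{-2}}2=\frac{(|z|^2-1)(1-|u_i|^2)}{2|z-u_i|^2}\ge\frac{\rho\,\phi_i(\zeta)}{18}.$$
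The mean value inequality at $z_*$ finishes the proof. ∎

*Cells.* Write $u=(1-\varrho)e^{2\pi i\vartheta}$, with $\vartheta\in\mathbb R/\mathbb Z$. Bisect $\mathbb R/\mathbb Z$ repeatedly into half-open arcs, down to *leaves* of length in $[\rho,2\rho)$. For an arc $I$ and an integer $l\ge0$, the *cell* $(I,l)$ consists of the roots with $\vartheta\in I$ and $l|I|\le\varrho<(l+1)|I|$.

Let $\mathcal N(I)$ be the union of the cells $(I',l)$ such that $l<T$ and $I'$ is an arc of the same length at most $T$ steps from $I$. Let $\mathcal L(I)$ list the remaining cells of that level that lie in $\mathcal N(\operatorname{parent}I)$. These $O(T^2)$ cells have $l<2T$ and are at most $2T+1$ steps from $I$.

For a leaf $I$, the lists of $I$ and its ancestors partition the roots outside $\mathcal N(I)$. A root outside $\mathcal N(I)$ is at distance at least $T|I|$ from the arc $I$ on $\mathbb T$. So for each nonempty $\mathcal C\in\mathcal L(I)$ we can fix a number $K_{I,\mathcal C}$ with
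$$|z-u|^{-2}=K_{I,\mathcal C}\,(1+O(1/T))\qquad(z\in I,\ u\in\mathcal C).$$

*Coarse delays.* Let $v_i$ be $1-|u_i|^2$, rounded down to a multiple of $n^{-3}$. Given $s$, each cell has a total weight, a *mass* and a *digit*:
$$v_{\mathcal C}=\sum_{u_i\in\mathcal C}v_i,\qquad\mu_{\mathcal C}=\sum_{u_i\in\mathcal C}s_iv_i,\qquad d_{\mathcal C}=\lfloor T\mu_{\mathcal C}/v_{\mathcal C}\rfloor,\tag{11}$$
with $d_{\mathcal C}=0$ if $v_{\mathcal C}=0$. Starting from $\tau=0$ at the whole circle, define the integers
$$\tau_I=\tau_{\operatorname{parent}I}+\Big\lfloor\sum_{\mathcal C\in\mathcal L(I)}K_{I,\mathcal C}\,v_{\mathcal C}\,d_{\mathcal C}/T\Big\rfloor.\tag{12}$$

*Tests.* For a leaf $I$, let $X_{s,I}=X_{\mathbf 0}\prod_{u_i\in\mathcal N(I)}b_i^{s_i}$. The test at an active site $\zeta\in I$ is
$$\big\|\Pi_{\Gamma+[-w,w]}\big(\kappa_\zeta z^{\tau_I}X_{s,I}\big)\big\|\le\frac\varepsilon{4n}.\tag{13}$$

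---
**Algorithm 1** Root Assignment on a Tree

**Input:** The roots $u_i$, the set $\Gamma$, the margin $\gamma$ and the tolerance $\varepsilon$.
**Output:** A factor with $\|\Pi_\Gamma X_s\|\le\varepsilon$, or failure.

1. If $m<T$, search exhaustively.
2. Otherwise, form the active sites, the cells and their lists.
3. From the leaves upward, tabulate the feasible values of the boundary variables of each arc, defined in the proof below.
4. If the whole circle is feasible, trace back an assignment that passes every test (13).

---

**Proof of Theorem 2** *The tests are correct.* Let $\zeta$ be an active site in a leaf $I$. For every $s$,
$$\tau_I=\sum_{u_i\notin\mathcal N(I)}s_i\phi_i(\zeta)+O(n/T).$$
Indeed, by Lemma 4, the errors from the kernel values and the digits total $O(n/T)$. Rounding the weights costs $O(1)$, and the floors in (12) cost $O(\log n)$.

Put $h=z^{-\tau_I}X_s/X_{s,I}$. For $|z-\zeta|\le8\rho$ and $u_i\notin\mathcal N(I)$,
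$$\frac{zb_i'}{b_i}=\frac{z(1-|u_i|^2)}{(z-u_i)(1-\bar u_iz)}=\phi_i(\zeta)(1+O(1/T)).$$
So $h'/h=O(n/T)$ on this disc, and $\big|\log|h|\big|=O(n\rho/T)\le k$ when $C_0$ is large. Lemma 3 therefore applies to both $h$ and $1/h$.

Suppose that $\|\Pi_{\Gamma^+}X_s\|\le\varepsilon/(20n)$. Lemma 3, with $1/h$ and $U=X_s$, bounds the left side of (13) by $3\varepsilon/(20n)$. So $s$ passes every test.

Conversely, suppose that $s$ passes every test. Lemma 3, with $h$ and $U=\kappa_\zeta z^{\tau_I}X_{s,I}$, gives
$$\|\Pi_\Gamma(\kappa_\zeta^2X_s)\|\le0.6\,\varepsilon/n$$
at active sites. At inactive sites this holds by definition. The average of $\kappa_\zeta^2$ over all sites is the constant $\|\kappa_1\|^2\ge1/(2km+1)\ge1/n$. Hence $\|\Pi_\Gamma X_s\|\le0.6\,\varepsilon$.

*The tests can be solved quickly.* Call a root *exposed* if it lies in $\mathcal N(I)$ for a leaf $I$ containing an active site. Take as variables the bits of the exposed roots, the delays $\tau_I$, and the masses and digits of the cells with $l<2T$.

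Call such a cell *terminal* if its arc is a leaf or $l\ge T$. The terminal cells partition the roots. Attach the following constraints to each arc $I$.

- The mass of each nonterminal cell $(I,l)$ is the sum of the masses of its four subcells.
- The mass of each terminal cell $(I,l)$ is attained by some choice of its unexposed bits. This is a subset-sum problem with polynomially bounded integers, so it is solvable in polynomial time.
- The digits of the cells $(I,l)$ satisfy (11), and $\tau_I$ satisfies (12).
- If $I$ is a leaf, its active sites satisfy (13).

These constraints are satisfiable exactly when some $s$ passes all tests, and a solution yields such an $s$.

A *boundary variable* of $I$ is one that occurs both in a constraint attached to the subtree of $I$ and in a constraint attached elsewhere. There are three kinds.

1. The masses of the $2T$ cells $(I,l)$, and the parent's delay. Each has $O(n^4)$ values, which gives $n^{O(T)}$ combinations.
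2. Digits of cells, at the level of $I$ or finer, within $O(T)$ steps of an endpoint of $I$. There are $O(T^2)$ per level, each with $T+1$ values. This gives $n^{O(T^2\log T)}$ combinations.
3. Exposed bits within $O(T)$ leaves of an endpoint. At each endpoint, these roots lie within $O(T\rho)$ of a single active site. By Lemma 4, there are $O(nT\rho)=O(k/\gamma^2)$ of them.

Each table thus has $(n/\varepsilon)^{O(\gamma^{-3})}$ entries. It is computed by running through pairs of entries of the children's tables, together with the variables in the constraints attached to $I$. There are $O(n)$ arcs, so the time bound follows. ∎

**Remark 1** *For rational data, the bit complexity is polynomial as well. Approximating the roots to $O(n+\log(1/\varepsilon))$ bits changes every $X_s$ by less than $\varepsilon/(100n)$, and takes polynomial time [15]. The slack on both sides of (13) absorbs this error and later rounding.*

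### 3.2. Recovering a Perturbed Signal from Noisy Data

By Example 1, Algorithm 1 may misassign roots far from $\mathbb T$. One least-squares step corrects them. Below, $\hat a$ is a Hermitian sequence on $[-n,n]$, and $D_2$ comes from Theorem 1 with a sufficiently large $D_1$.

---
**Algorithm 2** Spectral Factorization with an Unknown Gap

**Input:** A noisy autocorrelation $\hat a$, and the constants $\gamma,\nu$.
**Output:** A factor $\hat X$ of $\hat a$.

For each admissible interval $I$, in order of decreasing length:

1. Let $\Gamma$ be the central $\lceil|I|/3\rceil$ indices of $I$. Run Algorithm 1 on $\hat a/\hat a_0$, with margin $\gamma/4$ and tolerance $n^{-D_2-C}$. If it fails, go to the next interval. Otherwise, rescale its output to a factor $\hat Y$ of $\hat a$.
2. For $(Z,c)=(\hat Y,\min\Gamma)$ and $(\hat Y^\dagger,n-\max\Gamma)$, find the unit signal $W$ vanishing on $I$ that minimizes
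$$\|W\cdot\Pi_{<c}Z-Z\cdot\Pi_{<\min I}W\|.$$
3. For each of the two minimizers, keep from every pair of roots of $\hat a$ the root $v$ with the smaller $|W(v)|/\langle v\rangle^n$. If the resulting factor has $\|\Pi_I\hat X\|\le n^{-D_2}/2$, return it and stop.

---

**Theorem 3** *Fix $\gamma$ and $\nu$. There is a constant $D$ such that, for large $n$, the following holds with probability at least $1-1/n$ for a perturbed signal with an admissible gap. For every $\hat a$ with $\|\hat a-a\|=\eta\le n^{-D}$, Algorithm 2 uses at most $n^D$ operations, apart from root finding, and returns $\hat X$ with*
$$\min_{|c|=1}\ \min\big(\|\hat X-cX\|,\ \|\hat X-cX^\dagger\|\big)\le n^D\eta .$$

**Proof** Work on the event of Theorem 1. Regularity and Rouché's theorem show that the noise moves each root of $XX^\dagger$ by $O^*(\eta)$, and keeps the power spectrum positive. Since the roots are at distance $\gtrsim1$ from $\mathbb T$, corresponding factors of $a$ and $\hat a$ differ by $O^*(\eta)$.

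We first show that the algorithm stops no later than $I=J$. The factor of $\hat a$ corresponding to $X$ has norm $O^*(\eta)$ on $J\supset\Gamma^+$. By Theorem 2, step 1 succeeds.

By Theorem 1(a), one of the two choices of $Z$ is within $O^*(\eta)$ of a factor $Y$ of $X$ with $\|\Delta_c(Y)\|\le n^{-D_1}$. For this choice, $X/\|X\|$ has objective value $O^*(n^{-D_1})$ in step 2. Hence so does the minimizer $W$. The identity
$$Y\,\Delta_p(W)=W\,\Delta_c(Y)-X\,\big(W\,\Pi_{<c}Y-Y\,\Pi_{<p}W\big)$$
and (5) give $\Delta_p(W)=O^*(n^{-D_1})$.

By Lemma 2 and (4), $W$ is within $O^*(n^{-D_1})$ of a multiple of $X$. By (2), step 3 then selects exactly the roots that correspond to those of $X$. The resulting factor is accepted.

The returned factor therefore comes from an admissible $I$ with $|I|\ge g$, and such an interval lies in $[2g,n-2g]$. The corresponding factor of $X$ has norm at most $n^{-D_2}$ on $I$. By Theorem 1(b), it is trivial, which gives the error bound.

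There are at most $n^2$ intervals. Each needs one call to Algorithm 1 and two singular vector computations. ∎

**Remark 2** *The exponents in Theorems 1 and 3 come from a compactness argument, and we make no claim about practical running times. Those theorems need a complex perturbation of every sample outside the gap; real perturbations are not covered. Theorem 2 applies to all signals, including real ones, but its output may be complex.*

## 4. CONCLUSION

A gap covering any fixed fraction of a signal turns the choice among its $2^n$ spectral factors into a tractable problem. For every signal with such a gap, a factor that nearly respects it, apart from a proportional margin, can be found in polynomial time from exact data. For complex Gaussian perturbations of signals with an admissible gap, the search and one linear step recover the signal itself with high probability, from noisy data and without knowing the gap. Neither result requires the pieces of the signal to be well separated.
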